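# A SHORT PROOF OF THE CONVERGENCE RATE OF A TWO-DIMENSIONAL WAVELET DENSITY ESTIMATOR UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doosti, Islam, Chaubey and Góra estimate the marginal density of a time series through the wavelet expansion of a joint density. We give a short proof of their $L_r$ convergence rates for bounded densities in $B^s_{p,q}$ supported in $[0,1]$, where $s\ge 1/p$, $\max(2,p)\le r<\infty$, and the wavelets are compactly supported and sufficiently smooth. One argument covers both their geometric and their polynomial strong mixing conditions. It uses no coupling and quotes no inequality for moments of sums. Their additional hypothesis on the variances of block sums is not needed.

**Keywords:** two-dimensional wavelet, density estimation, strong mixing, Besov space, moment inequality.

## 1. Introduction

In the nonlinear autoregressive model $X_i=\tau(X_{i-1})+\epsilon_i$, the function $\tau$ is commonly estimated by a ratio whose denominator estimates the marginal density $f$. Doosti et al. [5] obtain such a denominator, $\hat f_2$, from the two-dimensional wavelet expansion of the density of $(X_{i-1},X_i)$. Their main result, Theorems 3.5 and 3.6 of [5], bounds its $L_r$ risk under geometric and polynomial strong mixing. That result is the subject of this note. We do not treat their later discussion of $\tau$ and its derivative.

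Linear wavelet density estimators were studied by Kerkyacharian and Picard [8] for independent data and by Leblanc [10] for strongly mixing data. The proof in [5] follows Leblanc and rests on her Rosenthal-type inequality, which it quotes. The rate of the independent case was obtained by Viennet [12] under $\beta$-mixing, by Rio [11, Chapter 1] under strong mixing for $r=2$, and by Krebs [9] under geometric strong mixing with a bound on joint densities. For $r>2$ the main difficulty is the moment inequality. Those of [12] and [11, Chapter 6] are derived by coupling. Dedecker and Merlevède [3] prove one specially for their dependence coefficients, and Dedecker et al. [2] deduce one from a Bernstein inequality for geometrically mixing sequences.

We replace this step by the inequality $\log L\le rL^{1/r}$, applied to a product $L$ of mean one. Such products are the classical tool for exponential bounds on martingales; see Freedman [6], and Delyon [4] for related bounds under weak dependence. We also use Bernstein's alternating blocks, and we borrow an average over signs from Rio's treatment of $r=2$. This average removes the hypothesis on block variances, so that one block length serves for both theorems.

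Section 2 fixes the setting. Section 3 states and proves the result. Section 4 compares it with the formulation in [5].

## 2. Preliminaries

### 2.1. Wavelets and the Besov class

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis of $L_2(\mathbb R)$. We assume that they are of class $C^R$ for an integer $R\ge1$, that they are supported in $[-\delta,\delta]$, and that $\int\phi=1$. Let $P_m$ and $D_m$ be the orthogonal projections on the closed spans of $\{\phi(2^m\cdot-k)\}_k$ and $\{\psi(2^m\cdot-k)\}_k$. We use two standard facts (Daubechies [1]):

$$f=P_jf+\sum_{m\ge j}D_mf\quad\text{for } f\in L_2(\mathbb R),\qquad \sum_{k\in\mathbb Z}\phi(x-k)=1. \tag{2.1}$$

The variables $X_0,X_1,\dots$ have a common bounded density $f$ which vanishes outside $[0,1]$. Stationarity is not assumed. The density belongs to the Besov class $F_{s,p,q}$, that is,

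$$\|P_0f\|_p+\big\|\big(2^{ms}\|D_mf\|_p\big)_{m\ge0}\big\|_{\ell_q}\le M .$$

Throughout,

$$p,q\ge1,\qquad \frac1p\le s\le R,\qquad \max(2,p)\le r<\infty,\qquad \beta=s-\frac1p,\qquad s'=\beta+\frac1r .$$

Our $r$ and $R$ are the $\acute p$ and $r+1$ of [5]. Constants $C$ may depend on these parameters, the wavelets, $M$, $\|f\|_\infty$ and the constants in the hypotheses. They never depend on the sample size or the resolution level.

Let $h$ be $\phi$ or $\psi$. At most $2\delta+1$ integer translates of $h$ are nonzero at any point, so for $N>0$,

$$\Big\|\sum_k a_k\,h(N\cdot-k)\Big\|_r\le CN^{-1/r}\|a\|_{\ell_r}. \tag{2.2}$$

Write $D_mf=\sum_kd_{m,k}\psi(2^m\cdot-k)$, where $d_{m,k}=\int (D_mf)(2^{-m}x)\psi(x-k)\,dx$. Hölder's inequality and the same bounded overlap give

$$\|d_{m,\cdot}\|_{\ell_r}\le\|d_{m,\cdot}\|_{\ell_p}\le C2^{m/p}\|D_mf\|_p\le C2^{-m\beta}. \tag{2.3}$$

### 2.2. Strong mixing

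For $l\ge1$, let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all $A$ in the past $\sigma(X_t:t\le i)$, and all $B$ in the future $\sigma(X_t:t\ge i+l)$. Put $\alpha(0)=\alpha(-1)=1$.

Let $Y$ depend on the past and $W$ on the future, with values in intervals of lengths $a$ and $b$. Then

$$|\mathrm{Cov}(Y,W)|=\Big|\iint \mathrm{Cov}(1_{Y>y},1_{W>z})\,dy\,dz\Big|\le ab\,\alpha(l). \tag{2.4}$$

This is the classical covariance inequality (Ibragimov [7]). In particular, take $Y=\mathbb E(W\mid\mathcal A)$ for a sub-$\sigma$-field $\mathcal A$ of the past. Then $Y$ lies in the same interval as $W$, and

$$\mathbb E|Y-\mathbb EY|^r\le b^{r-2}\,\mathrm{Var}\,Y=b^{r-2}\,\mathrm{Cov}(Y,W)\le b^r\alpha(l). \tag{2.5}$$

## 3. Convergence rate of the two-dimensional wavelet density estimator

Fix an integer $j\ge0$, and put

$$N=2^j,\qquad w(y)=\sum_{k=0}^{N-1}\phi(Ny-k),\qquad \eta_{i,k}=\phi(NX_{i-1}-k)\,w(X_i).$$

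In this notation, the estimator (3.2) of [5] is

$$\hat f_2(x)=\frac Nn\sum_k\sum_{i=1}^n\eta_{i,k}\,\phi(Nx-k). \tag{3.1}$$

Only the integers $k\in[-\delta,N+\delta]$ contribute, and there are at most $CN$ of them. Since $|w|\le C$ and $f$ is bounded,

$$\sum_k|\eta_{i,k}|\le C,\qquad \mathbb E\eta_{i,k}^2\le C/N. \tag{3.2}$$

**Theorem 3.1** *In the setting of Section 2, suppose that $\alpha(l)\le c\,l^{-r(1+s')/s'}$ for all $l\ge1$ and that $N^{1+2s'}\le\kappa n$, where $c$ and $\kappa$ are constants. Then*

$$\mathbb E\|\hat f_2-f\|_r^r\le CN^{-rs'}.$$

**Corollary 3.2** (Theorems 3.5 and 3.6 of [5]) *In the setting of Section 2, let $g$ be any function with $g\ge G>0$. Consider either of the following cases:*

(i) *$\alpha(l)\le c\,a^{-l}$ with $a>1$, and $g_n=g(\ln n)$;*

(ii) *$\alpha(l)\le c\,l^{-a}$ with $a\ge r(1+s')/s'$, and $g_n=g(n^\mu)$, where $\mu=r(1+s')/[a(1+2s')]$.*

*If $2^j$ equals $(n/g_n)^{1/(1+2s')}$ to within a fixed factor, then*

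$$\mathbb E\|\hat f_2-f\|_r^2\le C\Big[\frac n{g_n}\Big]^{-\frac{2s'}{1+2s'}}.$$

We derive both statements from three lemmas. The first is a variant of Leblanc's inequality, and its proof is the main simplification. Write $\|Y\|_{r,P}=(\mathbb E|Y|^r)^{1/r}$.

**Lemma 3.3** *For $1\le i\le n$, let $Z_i$ be a function of $(X_{i-1},X_i)$ with $\mathbb EZ_i=0$ and $|Z_i|\le1$. Put $V=\sum_{i,t}|\mathbb EZ_iZ_t|$. Then, for every integer $l\ge1$,*

$$\Big\|\sum_{i=1}^nZ_i\Big\|_{r,P}\le4(r+1)\big(\sqrt V+l\big)+6n\,\alpha(l)^{1/r}.$$

**Proof.** Put $\lambda=\sqrt V+l$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $l$, the last possibly shorter, and keep every second block. Let $l_u$ be the length of the $u$-th block kept, and let $U_u$ be the sum of $Z_i/\lambda$ over it. Then

$$|U_u|\le l_u/\lambda\le1,\qquad \sum_u\mathbb EU_u^2\le V/\lambda^2\le1.$$

Define

$$H_u=\mathbb E\big(e^{U_u}\mid U_1,\dots,U_{u-1}\big),\qquad L=\prod_u\frac{e^{U_u}}{H_u}.$$

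Successive conditioning gives $\mathbb EL=1$. Also $\mathbb EH_u\le1+\mathbb EU_u^2$, because $e^x\le1+x+x^2$ for $|x|\le1$. From $\log L\le rL^{1/r}$ and $\log H_u\le H_u-1$ we get

$$\sum_uU_u=\log L+\sum_u\log H_u\le rL^{1/r}+1+\sum_u|H_u-\mathbb EH_u|. \tag{3.3}$$

The observations entering $U_u$ come at least $l$ steps after those entering $U_1,\dots,U_{u-1}$. Moreover, $e^{U_u}$ lies in an interval of length $2\sinh(l_u/\lambda)\le3l_u/\lambda$. Taking norms in (3.3) and using (2.5), we obtain

$$\Big\|\Big(\lambda\sum_uU_u\Big)_+\Big\|_{r,P}\le(r+1)\lambda+3\alpha(l)^{1/r}\sum_ul_u.$$

The same holds with $-Z_i$ in place of $Z_i$, and for the blocks that were left out. Adding the four bounds proves the lemma. ∎

**Lemma 3.4** *Let $V_k=\sum_{i,t=1}^n|\mathrm{Cov}(\eta_{i,k},\eta_{t,k})|$. If $\sum_l\alpha(l)^{2/r}<\infty$, then*

$$\frac1N\sum_kV_k^{r/2}\le C\Big(\frac nN\Big)^{r/2}.$$

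**Proof.** Fix $i,t$ and put $\gamma_k=\mathrm{Cov}(\eta_{i,k},\eta_{t,k})$. For any signs $\varepsilon_k=\pm1$, (3.2) and (2.4) give

$$\mathrm{Cov}\Big(\sum_k\varepsilon_k\eta_{i,k},\ \sum_k\varepsilon_k\,\mathrm{sgn}(\gamma_k)\,\eta_{t,k}\Big)\le C\alpha(|t-i|-1).$$

The average of the left side over all choices of signs is $\sum_k|\gamma_k|$. Since also $|\gamma_k|\le C/N$ by (3.2),

$$\|\gamma\|_{\ell_{r/2}}\le CN^{2/r-1}\alpha(|t-i|-1)^{2/r}.$$

Summing over $i,t$ with the triangle inequality gives $\|(V_k)\|_{\ell_{r/2}}\le CnN^{2/r-1}$, which is the assertion. ∎

**Lemma 3.5** $\ \|\mathbb E\hat f_2-f\|_r\le CN^{-s'}$.

**Proof.** By (2.1)–(2.3),

$$\|f-P_jf\|_r\le C\sum_{m\ge j}2^{-ms'}\le CN^{-s'}.$$

It remains to account for the weight $w$. We have $\mathbb E\hat f_2-P_jf=N\sum_ke_k\phi(N\cdot-k)$, where

$$e_k=\frac1n\sum_{i=1}^n\mathbb E\big[\phi(NX_{i-1}-k)\,(w(X_i)-1)\big].$$

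Here $\|e\|_{\ell_r}\le\|e\|_{\ell_1}\le CP(w(X_0)\ne1)$, and $w=1$ on $(\delta/N,1-\delta/N)$ by (2.1). We claim that

$$f(y)+f(1-y)\le Cy^\beta\qquad\text{for almost every }y\in(0,1]. \tag{3.4}$$

This gives $P(w(X_0)\ne1)\le CN^{-1-\beta}$, and then (2.2) yields the required bound

$$\|\mathbb E\hat f_2-P_jf\|_r\le CN^{1-1/r}N^{-1-\beta}=CN^{-s'}.$$

For $\beta=0$, (3.4) is the boundedness of $f$. Otherwise $0<\beta<R$. By (2.3), the wavelet series then converges uniformly, so we may take $f$ continuous and zero on $(-\infty,0]$. Consider the $R$-th difference

$$\Delta h=\sum_{\nu=0}^R(-1)^\nu\binom R\nu h(y-\nu y),\qquad |\Delta h|\le\min\big(2^R\|h\|_\infty,\ y^R\|h^{(R)}\|_\infty\big).$$

We have $\Delta f=f(y)$, and the coefficients of $P_0f$ are bounded by $\|\phi\|_\infty$. Applying $\Delta$ to $f=P_0f+\sum_{m\ge0}D_mf$ and using (2.3), we find

$$f(y)\le Cy^R+C\sum_{m\ge0}2^{-m\beta}\min\big(1,(2^my)^R\big)\le Cy^\beta .$$

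The endpoint $1$ is treated in the same way. ∎

**Proof of Theorem 3.1.** Put $S_k=\sum_{i=1}^n(\eta_{i,k}-\mathbb E\eta_{i,k})$. By (3.2), Lemma 3.3 applies to each $S_k$ after division by a constant. Lemma 3.4 applies because $\alpha(l)^{2/r}\le Cl^{-2}$. Together with (2.2), they give

$$\mathbb E\|\hat f_2-\mathbb E\hat f_2\|_r^r\le C\Big(\frac Nn\Big)^r\frac1N\sum_k\mathbb E|S_k|^r\le C\Big\{\Big(\frac Nn\Big)^{r/2}+\Big(\frac{Nl}n\Big)^r+N^r\alpha(l)\Big\}.$$

Choose $l=\lceil N^{s'}\rceil$. Since $N/n\le\kappa N^{-2s'}$ and $\alpha(l)\le cN^{-r(1+s')}$, each of the three terms is at most $CN^{-rs'}$. Lemma 3.5 finishes the proof. ∎

**Proof of Corollary 3.2.** In both cases the mixing condition of Theorem 3.1 holds, and $N^{1+2s'}\le Cn/G$. By Jensen's inequality, $\mathbb E\|\hat f_2-f\|_r^2\le CN^{-2s'}$, which is the stated bound. ∎

## 4. Comparison with the original formulation

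**Block variances.** Theorems 3.5 and 3.6 of [5] also assume $\sigma_l^2\le l\,g(l)$, where $\sigma_l^2$ bounds the second moments of block sums in each empirical coefficient. Corollary 3.2 does not use this assumption. One may therefore take $g=1$ and obtain the rate $n^{-2s'/(1+2s')}$ of the independent case.

Lemma 3.8 of [5] aims at the same conclusion by bounding each covariance by a constant times a mixing coefficient. The variables there have size $2^{j/2}$, however, so (2.4) does not give a constant independent of $j$. Lemma 3.4 avoids this difficulty by summing over $k$.

**The boundary.** In [5], $\hat f_2$ is treated as unbiased for $P_jf$. This is correct when $w(X_i)=1$ almost surely, for example when the support of $f$ lies inside $(0,1)$ and $j$ is large. In that case the first display in the proof of Lemma 3.5 is the whole proof. The rest of that proof covers densities whose support reaches an endpoint.

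**Reading of the statements.** The bound $c_\alpha\alpha^{-1}$ printed in Theorem 3.5 of [5] is read as $c_\alpha\alpha^{-l}$. Theorem 3.6 of [5] names no resolution level, and we use the analogue of the level in their Theorem 3.5. Support in $[0,1]$ is implicit in [5], where the marginal density is obtained by integrating over that interval. Finiteness of $r$ is required by the moment inequality quoted there.

**The mixing coefficients.** We use the usual strong mixing coefficients, as in [10], whereas the display in [5] shows only events of the form $\{X_i\in A_1\}$ and $\{X_{i+l}\in B_1\}$. The two definitions agree for every Markov chain, and so for the autoregressive model driven by independent errors. Indeed, for $A$ in the past and $B$ in the future, the Markov property gives

$$\mathrm{Cov}(1_A,1_B)=\mathrm{Cov}\big(P(A\mid X_i),\,P(B\mid X_{i+l})\big).$$

The identity in (2.4) bounds the absolute value of the right side by the mixing coefficient of the pair $(X_i,X_{i+l})$.
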